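\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\epsilon}
\newcommand{\es}{\epsilon_s}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tb}{\tilde b}
\newcommand{\tD}{\tilde D}

\title{Feedback Removes the Square Root from Black-Box\\
Acceleration of Packing Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a packing LP solver can be accelerated by sampling with an
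error inversely proportional to the sample size, rather than to its square root.
For an LP with $n$ variables, $m$ constraints and capacities at least $B$, London,
Vardi, Wierman and Yi run the solver on an $\es$-fraction of the variables and
obtain relative error $O(\sqrt{m\log n/(\es B)})$. We call the solver
$O(\log^2 n)$ times on samples of about that size, correcting the capacities
between calls. With an exact or high-accuracy solver the error is
$O(R\log^2 n/(\es B))$, where $R\le\sqrt m$ bounds the Euclidean norms of the
columns. This passes the $1/\sqrt{\es B}$ barrier that limits every rule learned
from the sample alone. The bound also holds for integral solutions, where it is
within $O(\log^2 n)$ of the worst-case integrality gap for constant $\es$. For
solvers that satisfy approximate complementary slackness, the sampling error is
$O(m\log^2 n/(\es B))$.
\end{abstract}

\section{Introduction}

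This paper improves the trade-off between sample size and solution quality in the
black-box acceleration of linear programming (LP) solvers.

The problems we consider are \emph{packing problems},
\begin{equation}\label{LP}
\text{maximize } c^Tx \quad\text{subject to}\quad Ax\le b,\quad x\in[0,1]^n,
\end{equation}
with $A\in[0,1]^{m\times n}$, $b>0$ and $c\ge0$. Write $a_j$ for the $j$-th column,
$\OPT$ for the optimal value, $N$ for $n$ plus the number of nonzeros of $A$, and
\[
B=\min_i b_i,\qquad R=\max\{1,\ \max_j\|a_j\|_2\}.
\]
We always have $R\le\sqrt m$, and $R\le\sqrt k$ if each variable appears in at most
$k$ constraints.

When $m\ll n$, it is natural to give the solver only a few of the variables. London,
Vardi, Wierman and Yi~\cite{LVWY} sample an $\es$-fraction of them, solve the small
LP, and set each original variable by comparing its value with its cost at the
resulting dual prices. The quality of the result depends on the capacity of the
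sample,
\[
\sigma=\es B .
\]
Their main theorem says that a $(1,\alpha)$-approximation algorithm (defined in
Section~\ref{s.alg}) yields a $(1-\eps)/\alpha^2$-approximation with
$\eps=O(\sqrt{m\log n/\sigma})$. Halving the error therefore takes four times as
many variables. This square root is the usual error of estimating a sum from a
sample. An offline algorithm need not accept it, since one pass over the input gives
the exact load on every constraint.

\subsubsection*{Contributions of this paper.}
We give a framework that feeds these exact loads back into the next sample LP. The
sample then has to estimate only the effect of changing the current solution. The
framework makes $O(\log^2n)$ solver calls and as many parallel passes over the input.
It has the following guarantees (Theorem~\ref{t.main} and Corollary~\ref{c.main}).
\begin{enumerate}
\item With an exact or high-accuracy solver, the error is $O(R\log^2n/\sigma)$. Up to
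logarithms, this improves on~\cite{LVWY} by a factor $\sqrt\sigma$ for every matrix,
and by $\sqrt{m\sigma}$ when the columns have boundedly many nonzeros.
\item With any $(1,\alpha)$-approximation algorithm, the error is
$O(m\log^2n/\sigma+(\alpha-1)\log n)$. Up to a logarithm, the first term is the
square of the earlier bound.
\item The fractional output is always feasible, and no general position assumption
is needed.
\item The same bounds hold for integer programs. For these, no bound that depends
only on $R$ and $\sigma\ge R^2$ can be of smaller order than $R/\sigma$
(Proposition~\ref{p.gap}).
\end{enumerate}

In other words, error $\eps$ requires $\sigma=\tilde O(R/\eps)$ in place of
$\tilde O(m/\eps^2)$, where $\tilde O$ hides powers of $\log n$. The extra calls do
not cancel this gain. If the total solver time is held to that of the single call
in~\cite{LVWY}, the error is $O(R\log^4n/\sigma)$.

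The results have limits. Our loss in $\alpha$ is larger than that of~\cite{LVWY} by a
logarithmic factor, so the second guarantee is meant for $\alpha$ close to one. Our
lower bound is for constant $\es$ and does not exclude a better dependence on $\es$
and $B$ separately. The constants are not optimized, and we report no experiments.

\subsubsection*{Summary of related literature.}
The closest work is~\cite{LVWY} and its journal version~\cite{LVEW}, which extends the
framework to convex programs. The full algorithm of~\cite{LVWY} also calls the solver
repeatedly, but it adjusts only one safety factor, based on whether the last solution
was feasible. Learning dual prices from a sample goes back to online
allocation~\cite{DH,AWY,MR}; see~\cite{TW} for a recent bound. The strongest result we
know for decisions learned from a sample is due to Faw, Singla and Wang~\cite{FSW},
building on random-order algorithms~\cite{KRTV,AD,GM}. They show that
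$\sigma=O(\log(m/\eps)/\eps^2)$ suffices when the columns arrive online after the
sample. They also show that this is tight up to the logarithmic dependence on $\eps$.
That lower bound covers any rule computed from the sample alone, and we avoid it by
reading the input repeatedly. Up to logarithms, our requirement on $\sigma$ is smaller
than theirs when $\eps<1/R$, and theirs is smaller otherwise.

Solving a sequence of sampled LPs is also the idea of Clarkson's
algorithm~\cite{Clarkson} and its low-precision variants~\cite{Assadi,OV}. These
methods reweight the sampling distribution, and their subproblems can be much smaller
than ours. However, their number of rounds grows linearly with $m$ or with $1/\eps$.
We sample uniformly, change the capacities, and use polylogarithmically many rounds.

Our method borrows three ideas. Correcting a sampled objective by an exact gradient
comes from SVRG~\cite{SVRG} and DANE~\cite{DANE}, and we analyze it through Bregman
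divergences as in~\cite{LFN,SPAG}. Adding a random linear term to stabilize a minimizer
is objective perturbation from differential privacy~\cite{CMS,KST}, and such stability
is known to imply generalization~\cite{DFHPRR}. Increasing a regularizer in stages to
make a gradient small is due to Allen-Zhu~\cite{AZ}; we use an $\ell_1$ penalty, in the
spirit of Ekeland's principle~\cite{Ekeland}. The cited analyses of gradient correction
rely on smoothness and strong convexity, which the dual of an LP lacks. Our
observation is that, with feedback, the sample needs to generalize only up to a
\emph{constant} factor. Noise of size $\tilde O(R)$ in the sample capacities achieves
this, however small the target error is.

\section{A Black-Box Acceleration Framework with Feedback}\label{s.alg}

We first specify the solvers. The dual of \eqref{LP} has variables $\phi\ge0$ for the
rows, called \emph{prices}, and $\psi\ge0$ for the upper bounds. Eliminating $\psi$
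leaves the \emph{dual function} $b^T\phi+\sum_j(c_j-a_j^T\phi)_+$, whose minimum over
$\phi\ge0$ is the optimal value. We allow two kinds of solver $\A$.
\begin{itemize}
\item $\A$ is \emph{accurate} if it returns prices at which the dual function is within
a factor $1+n^{-110}$ of its minimum. Here $n$ refers to the original LP. Every exact
solver is accurate.
\item $\A$ is a \emph{$(1,\alpha)$-approximation algorithm}, as in~\cite{LVWY}, if it
returns feasible primal and dual solutions such that
\[
x_j>0\Rightarrow a_j^T\phi+\psi_j=c_j,\qquad
\phi_i>0\Rightarrow (Ax)_i\ge b_i/\alpha,\qquad
\psi_j>0\Rightarrow x_j\ge1/\alpha .
\]
Its dual value is then at most $\alpha$ times its primal value.
\end{itemize}

Having recorded $B$ and $R$, we divide row $i$ by $b_i$ and divide $c\neq0$ by its
largest entry. In the algorithms and in Section~\ref{s.proof}, therefore,
\[
b=\one,\qquad \max_jc_j=1,\qquad a_{ij}\le1/B,\qquad \|a_j\|_2\le R/B .
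\]
For a target error $\eps$, the parameters are
\[
L=\lceil100\ln n\rceil,\quad \theta=\frac1{16},\quad \beta=1-\theta,\quad
\eta=\frac{\eps}{2n},\quad \lambda=\frac{\theta\eps}{L},\quad
\tau=\theta\lambda,\quad \nu=\frac{\theta\tau}{\sqrt L}.
\]

A \emph{perturbed column} is a pair $\omega=(j,u)\in\Omega=[n]\times[0,1]$. It has
coefficients $a_\omega=a_j$ and value $c_\omega=c_j+\eta u$. At prices $\phi$, its
reduced value is $r_\omega(\phi)=c_\omega-a_\omega^T\phi$. Set $\chi_\omega(\phi)=1$ if
$r_\omega(\phi)>0$, and $\chi_\omega(\phi)=0$ otherwise. Our allocation rule averages
this threshold over $u$:
\[
x_j(\phi)=\int_0^1\chi_{(j,u)}(\phi)\,du
=\min\Bigl\{1,\ \frac{(c_j+\eta-a_j^T\phi)_+}{\eta}\Bigr\}.
\]

A round of the framework starts from current prices $\phi$, \emph{anchor} prices $p$ and
a weight $\Lambda\le1/16$. It draws a sample $S$ of perturbed columns and a noise vector
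$z$, and sets
\begin{equation}\label{rhs}
\tb=\sum_{\omega\in S}\chi_\omega(\phi)\,a_\omega
+\es\beta\bigl((1+\Lambda)\one-Ax(\phi)\bigr)+\es z,
\qquad w=2\es\beta\Lambda .
\end{equation}
The first term of $\tb$ is what the sample consumes at the current prices. The second
is, essentially, the sample's share of the slack measured on the full LP; it is negative
on a sufficiently overloaded row. The \emph{sample LP} is
\begin{equation}\label{sampleLP}
\text{maximize } \sum_{\omega\in S}c_\omega x_\omega+w\,p^Tv
\quad\text{subject to}\quad
\sum_{\omega\in S}a_\omega x_\omega+wv\le\tb,\quad x\in[0,1]^S,\ v\in[0,1]^m .
\end{equation}
When $\tb>0$ this is a packing LP. Each of the $m$ extra variables $v_i$ appears in one
row. Their effect is to penalize prices that move away from the anchor.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{prices $\phi$, anchor $p$, weight $\Lambda$}
\KwOut{new prices $\phi^+$}
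Draw $s\sim\mathrm{Poisson}(\es n)$, and let $S$ consist of $s$ independent uniform
points of $\Omega$.\;
Draw $z\sim\mathcal N(0,\nu^2I_m)$ and compute $\tb$ by \eqref{rhs}.\;
If $s>2\es n$ or $\min_i\tb_i<\es/2$, return $\phi^+=\phi$.\;
Otherwise run $\A$ on \eqref{sampleLP} and return its prices.\;
\caption{One round}\label{alg1}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a packing LP, a solver $\A$, a sampling rate $\es$, a target error $\eps$}
\KwOut{a feasible solution $\hat x$}
Set $\phi=2n\one$.\;
\For{stage $k=1,\dots,L$}{
Set $p=\phi$.\;
Repeat $L$ times: replace $\phi$ by the output of Algorithm~\ref{alg1} on
$(\phi,p,k\lambda)$.\;}
Return $\hat x=x(\phi)/\max\{1,\|Ax(\phi)\|_\infty\}$.\;
\caption{The full framework}\label{alg2}
\end{algorithm}

Algorithm~\ref{alg1} describes a round, and Algorithm~\ref{alg2} describes the whole
framework. Apart from the sample, a round uses the input only through the products
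$A^T\phi$ and $Ax(\phi)$, both of which parallelize. We count real arithmetic operations
and random draws at unit cost.

\section{Results}

We state the main guarantee, work out its effect on an interior-point solver, and then
give an instance that limits further improvement.

\subsection{A Worst-case Performance Bound}

Assume $n\ge2$, $m\le n$ and $B\le n$. If $B>n$, then $x=\one$ is optimal.

\begin{theorem}\label{t.main}
There is an absolute constant $C$ with the following property. Let $\es,\eps\in(0,1]$,
and let $\A$ take time at most $f(s,m)$ on packing LPs with at most $s$ variables and
$m$ rows. Suppose that either
\begin{itemize}
\item[(a)] $\A$ is accurate and $\displaystyle\eps\ge C\,\frac{R\ln^2n}{\es B}$, or
\item[(b)] $\A$ is a $(1,\alpha)$-approximation algorithm and
$\displaystyle\eps\ge C\Bigl(\frac{m\ln^2n}{\es B}+(\alpha-1)\ln n\Bigr)$.
\end{itemize}
Then Algorithm~\ref{alg2} takes time $O(\log^2n)\cdot\bigl(f(2\es n+m,m)+N\bigr)$. Its
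output is feasible, and with probability at least $1-1/n$ it has value at least
$(1-\eps)\OPT$.
\end{theorem}

\begin{proof}
The last line of Algorithm~\ref{alg2} enforces feasibility. Lemmas~\ref{l.stages}
and~\ref{l.primal} in Section~\ref{s.proof} give the value. There are $L^2$ rounds, each
with $O(N)$ work and at most one call to $\A$.
\end{proof}

The error is thus proportional to $1/\es$, and in case (a) it has no explicit dependence
on $m$. The corollary below compares the two frameworks at equal solver time and covers
integer programs and parallel solvers. It is proved at the end of Section~\ref{s.proof}.

\begin{corollary}\label{c.main}
In the setting of Theorem~\ref{t.main}, the following hold.
\begin{enumerate}
\item Suppose that $f(s,m)/s$ is nondecreasing in $s$ and that $m\le\es n/(3L^2)$. If the
framework is run at rate $\es/(3L^2)$, its total solver time is at most $f(\es n,m)$. The
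guarantee then holds with $\ln^4n$ in place of $\ln^2n$ and a larger $C$.
\item With $O(N\log n)$ further work one obtains, with probability at least $1-2/n$, a
feasible $x\in\{0,1\}^n$ of value at least $(1-3\eps)\OPT$.
\item If $\A$ takes time $f_P$ on $P$ processors, then Algorithm~\ref{alg2} takes time
$O(\log^2n)\cdot(f_P(2\es n+m,m)+N/P+\log n)$ on $P$ processors.
\end{enumerate}
\end{corollary}

\subsection{Accelerating an Interior-Point Solver}

Consider an accurate solver that takes time $\tilde O(\sqrt m\,(N'+m^2))$ on an input of
size $N'$. This is the form of the interior-point bound of Lee and Sidford~\cite{LS}. A
sample LP has expected size $\es N+O(m)$. With $\es=1/\sqrt m$, the framework therefore
takes expected time $\tilde O(N+m^{2.5})$ and has error
\[
\tilde O(R\sqrt m/B)\le\tilde O(m/B).
\]
At the same sampling rate, the bound of~\cite{LVWY} is $\tilde O(m^{3/4}/\sqrt B)$.
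Random-order algorithms that process all $n$ columns have error
$\tilde O(1/\sqrt B)$~\cite{KRTV,AD,GM}. Our error is smaller than both once $B$ exceeds
$mR^2$ by a polylogarithmic factor.

\subsection{Case Study}

The standard Hadamard example from discrepancy theory shows that an error of order $R/B$
is unavoidable for integral solutions, even without sampling.

\begin{proposition}\label{p.gap}
Let $k\ge2$ be a power of two and $t\ge1$ an integer. There is a packing LP with $m=2k-1$,
$n=k(t+1)$, $R=\sqrt k$ and $B=k(2t+1)/4$ in which every feasible integral solution has
value at most $(1-R/(4B))\OPT$.
\end{proposition}

\begin{proof}
Let $H$ be a $k\times k$ Hadamard matrix with rows $H_i$, where $H_1$ is all ones. Form
the rows $(\one^T\pm H_i)/2$ and delete the one that is zero. Each column now has $k$
ones. Make $t+1$ copies of each column, all of value $1$. Describe a solution by the
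vector $X\in\mathbb R^k$ of total amounts taken from the $k$ types. Let the capacities be
the loads of $X^0=(t+\frac12)\one$. The first capacity is $2B$, the others are $B$, and
$\OPT=2B$.

Let $X$ be feasible and integral, and put $v=X-X^0$. Then $\one^Tv\pm H_iv\le0$ for all
$i$, and every entry of $v$ has absolute value at least $\frac12$. Hence
\[
\OPT-\one^TX=-\one^Tv\ge\|Hv\|_\infty\ge\|Hv\|_2/\sqrt k=\|v\|_2\ge\sqrt k/2 .\qedhere
\]
\end{proof}

\section{Proofs}\label{s.proof}

The proof of Theorem~\ref{t.main} has three steps. We show that the solver cannot overfit
the sample by more than a constant factor (Lemmas~\ref{l.exact} and~\ref{l.uniform}). We
deduce that each round makes constant-factor progress (Lemma~\ref{l.round}). We then show
that the final prices give a nearly optimal solution (Lemmas~\ref{l.stages}
and~\ref{l.primal}).

Let $\mu$ be the product of counting measure and Lebesgue measure on $\Omega$. The sample
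$S$ is a Poisson process with intensity $\es\mu$. We use two standard results.

\begin{theorem}[Mecke equation; {\cite[Theorem 4.1]{LP}}]\label{t.mecke}
For measurable $g\ge0$,
$\E\sum_{\omega\in S}g(\omega,S)=\es\int\E\,g(\omega,S+\omega)\,d\mu(\omega)$, where
$S+\omega$ is $S$ with the point $\omega$ added.
\end{theorem}

\begin{theorem}[Vapnik--Chervonenkis; see {\cite[Theorem 5.1]{BBL}}]\label{t.vc}
Let $Q_s$ be the empirical distribution of $s$ independent draws from $Q$. Let
$\mathcal C$ be a class of sets with at most $\Pi$ distinct traces on any $2s$ points.
With probability at least $1-\delta$, every $J\in\mathcal C$ satisfies
$Q(J)-Q_s(J)\le2\sqrt{Q(J)\ln(4\Pi/\delta)/s}$.
\end{theorem}

Put $\delta=e^{-L}\le n^{-100}$. Constants in $O(\cdot)$ are absolute and do not depend
on $C$. By taking $C$ large, we may assume that $n\ge B\ge\sigma$ are all large, that
$\eps\ge1/n$ and $\nu\ge1/n$, and that for a constant $C'$ as large as we wish,
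\begin{equation}\label{params}
\tau\sigma\ge C'RL;\qquad\text{in case (b), also}\quad
\tau\sigma\ge C'mL\quad\text{and}\quad\alpha-1\le\tau/8 .
\end{equation}
Any single column is feasible, so $\OPT\ge1$.

The analysis follows the smoothed dual function
\[
F(y)=\one^Ty+\int r_\omega(y)_+\,d\mu,\qquad \nabla F(y)=\one-Ax(y).
\]
It is convex. For $y\ge0$ we have $F(y)\ge\|y\|_1$, and $F(y)\ge\OPT$ by weak duality.
Since $|x_j(y)-x_j(y')|\le\|y-y'\|_1/\eta$ and $n/\eta\le2n^3$,
\begin{equation}\label{smooth}
\|\nabla F(y)\|_\infty\le n,\qquad
\|\nabla F(y)-\nabla F(y')\|_\infty\le2n^3\|y-y'\|_1 .
\end{equation}

To compare two price vectors, let $d_\omega(y,y')=|r_\omega(y)|$ if
$r_\omega(y)r_\omega(y')<0$, and $d_\omega(y,y')=0$ otherwise. Then
$d_\omega(y,y')\le\|y-y'\|_1/B$, and
\begin{equation}\label{hinge}
d_\omega(y,y')=r_\omega(y)_+-\chi_\omega(y')\,r_\omega(y)
\qquad\text{whenever } r_\omega(y')\ne0 .
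\end{equation}
Define
\[
D(y,y')=\int d_\omega(y,y')\,d\mu,\qquad
\tD(y,y')=\frac1{\es}\sum_{\omega\in S}d_\omega(y,y').
\]
For fixed $y'$, the set where $r_\omega(y')=0$ is $\mu$-null. So \eqref{hinge} gives
$D(y,y')=F(y)-F(y')-\nabla F(y')^T(y-y')$, the Bregman divergence of $F$.

Let $U=32n^2$ and $Y=\{y\ge0:\|y\|_1\le U\}$. On $Y$ we have $F=O(n^2)$ and $D=O(n^3)$.
Call $\phi$ \emph{light} if $Ax(\phi)\le4\cdot\one$. The initial prices $2n\one$ lie in
$Y$. They are light because $c_\omega\le2$, so every column they accept has entries at
most $1/n$.

\subsection*{Step 1: The solver does not overfit the sample}

In Steps 1 and 2 we fix one round, with $\phi,p\in Y$ and $\Lambda\le1/16$. The dual
function of \eqref{sampleLP}, divided by $\es$, is
\[
M(y)=\frac1{\es}\Bigl(\tb^Ty+\sum_{\omega\in S}r_\omega(y)_+
+w\sum_i(p_i-y_i)_+\Bigr).
\]
If $|S|\le2\es n$, then
\begin{equation}\label{M0}
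M(0)\le4n+2\Lambda U\le U/4 .
\end{equation}
When the solver is called, $\frac12\|\phi^+\|_1\le M(\phi^+)\le2M(0)$. Hence $\phi^+\in Y$
in every case.

Let $\cE$ be the event that the solver is called and $\|z\|_\infty\le\tau/4$. Put
$\ell=Ax(\phi)$, and let $\cT$ be the event that
\[
\bigl||S|-\es n\bigr|\le\frac\theta2\es n,\qquad \|z\|_\infty\le\frac\tau8,\qquad
\Bigl|\frac1{\es}\sum_{\omega\in S}\chi_\omega(\phi)a_{i\omega}-\ell_i\Bigr|
\le\theta\ell_i+\tau\quad\text{for all } i .
\]

\begin{claim}\label{c.typical}
We have $\Pr[\cT]\ge1-O(n\delta)$ and $\cT\subseteq\cE$. If $\phi$ is light, then
$\tb\le2\es\one$ on $\cT$.
\end{claim}

\begin{proof}
For $g:\Omega\to[0,1]$, the sum $X=\sum_{\omega\in S}g(\omega)$ satisfies
$\ln\E e^{tX}=\es\int(e^{tg}-1)\,d\mu\le(e^t-1)\E X$ for all real $t$. Chernoff's method
gives $|X-\E X|\le\frac\theta4\E X+O(L)$ except with probability $2\delta$. Apply this to
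$g=1$ and to $g=B\chi_\omega(\phi)a_{i\omega}$, and use $\es n\ge\sigma$ and
\eqref{params}. Also $\Pr[|z_i|>\tau/8]\le2e^{-2L}$. A union bound gives the probability
estimate.

On $\cT$, equation \eqref{rhs} and $\beta(1+\Lambda)\le1$ give
$\beta-2\tau\le\tb_i/\es\le2\theta\ell_i+1+2\tau$. The left side exceeds $\frac12$, and
the right side is at most $2$ when $\ell_i\le4$.
\end{proof}

The next lemma is the source of the factor $R$. Adding one column to the sample can be
offset by a small shift of the noise, so sampled and unsampled columns see nearly the same
distribution of prices.

\begin{lemma}\label{l.exact}
Suppose that $\A$ is exact. For every measurable $g:\Omega\times Y\to[0,4U]$,
\[
\E\Bigl[1_{\cE}\,\frac1{\es}\sum_{\omega\in S}g(\omega,\phi^+)\Bigr]
\ge\beta\,\E\int g(\omega,\phi^+)\,d\mu-O(n^4\delta).
\]
\end{lemma}

\begin{proof}
Write $\phi^+(S,z)$ for the output. For fixed $S$, the optimal value of \eqref{sampleLP}
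is concave in $\tb>0$, and every optimal price vector is a supergradient. So the optimal
prices are unique for almost every $z$ for which the solver is called. We ignore the
exceptional null sets.

Fix $S$ and $\omega$. For $h\in\{0,1\}$, let $Z_h$ be the set of $z$ such that
$(S,z)\in\cT$ and the prices $y=\phi^+(S,z)$ satisfy $r_\omega(y)\ne0$ and
$\chi_\omega(y)=h$. Put
\[
t_h=(h-\chi_\omega(\phi))\,a_\omega/\es,\qquad\text{so that}\qquad
\|t_h\|_2\le R/\sigma .
\]
For $z\in Z_h$, the pair $(S+\omega,z+t_h)$ has capacities $\tb+ha_\omega\ge\tb$. It has
at most $2\es n$ sampled columns, and its noise is at most $\tau/4$ in each coordinate.
So it lies in $\cE$. Its dual function exceeds that of $(S,z)$ by
$ha_\omega^Ty+r_\omega(y)_+$, which is constant near $\phi^+(S,z)$. A local minimum of a
convex function is global, so
\[
\phi^+(S+\omega,z+t_h)=\phi^+(S,z).
\]
In particular, $Z_0+t_0$ and $Z_1+t_1$ are disjoint, because $r_\omega$ has opposite signs
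at the corresponding outputs.

The ratio of the Gaussian density at $z+t_h$ to the density at $z$ is
\[
\exp\bigl(-z^Tt_h/\nu^2-\|t_h\|_2^2/(2\nu^2)\bigr).
\]
The variable $z^Tt_h/\nu^2$ is a centered Gaussian. By \eqref{params}, its standard
deviation is $\|t_h\|_2/\nu\le1/(\theta C'\sqrt L)$. So the ratio is at least
$e^{-\theta}\ge\beta$ outside a set of probability $\delta$. Changing variables on $Z_0$
and on $Z_1$ gives
\[
\E_z\bigl[1_{\cE}(S+\omega,z)\,g(\omega,\phi^+(S+\omega,z))\bigr]
\ge\beta\,\E_z\bigl[1_{Z_0\cup Z_1}(z)\,g(\omega,\phi^+(S,z))\bigr]-8U\delta .
\]
Take the expectation over $S$ and integrate over $\omega$. By Theorem~\ref{t.mecke}, the
left side becomes the left side of the lemma. For fixed $(S,z)\in\cT$, we have
$z\in Z_0\cup Z_1$ for $\mu$-almost every $\omega$. So the right side becomes
$\beta\,\E[1_{\cT}\int g(\omega,\phi^+)\,d\mu]-8nU\delta$. Removing the indicator costs
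$O(n^4\delta)$ by Claim~\ref{c.typical}.
\end{proof}

An approximate solver may choose among many price vectors, so for it we use a bound that
holds for all prices at once.

\begin{lemma}\label{l.uniform}
In case (b), with probability $1-O(n\delta)$, all $y,y'\in Y$ and all $i$ satisfy
\[
\beta D(y,y')\le\tD(y,y')+\frac\tau4\|y-y'\|_1,\qquad
\beta(Ax(y))_i\le\frac1{\es}\sum_{\omega\in S}\chi_\omega(y)a_{i\omega}+\frac\tau4 .
\]
\end{lemma}

\begin{proof}
View $\omega$ as the point $(a_\omega,c_\omega)\in\mathbb R^{m+1}$. Let $\mathcal C$
consist of the sets $(H_1\cap H_2)\cup(H_3\cap H_4)$, where the $H_l$ are open halfspaces.
By Sauer's lemma, $\mathcal C$ has at most $(2s+1)^{4(m+2)}$ traces on $2s$ points.
Condition on a value $s=|S|$ with $|s-\es n|\le\frac\theta2\es n$, and apply
Theorem~\ref{t.vc} to $Q=\mu/n$. By the AM--GM inequality,
$(1-\frac\theta2)Q(J)\le Q_s(J)+O(mL/s)$ for all $J\in\mathcal C$. Multiplying by $s/\es$
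gives
\[
\beta\mu(J)\le|S\cap J|/\es+O(mL/\es).
\]
For $t>0$, the sets $\{\omega:d_\omega(y,y')>t\}$ and
$\{\omega:\chi_\omega(y)a_{i\omega}>t\}$ belong to $\mathcal C$. Integrate over $t$, up to
$\|y-y'\|_1/B$ and $1/B$ respectively, and use \eqref{params}.
\end{proof}

\subsection*{Step 2: Each round makes progress}

Let $\Phi(y)=F(y)+\Lambda\|y-p\|_1$. This is the function that the round tries to
minimize.

\begin{lemma}\label{l.round}
Fix $y\in Y$. In case (b), assume that $\phi$ is light. Then
\begin{equation}\label{progress}
\beta\,\E\bigl[\Phi(\phi^+)-\Phi(y)+D(y,\phi^+)\bigr]
\le\theta D(y,\phi)+\tau\bigl(\E\|\phi^+-y\|_1+\|\phi-y\|_1\bigr)+O(n^{-41}).
\end{equation}
In case (b), $\phi^+$ is light with probability $1-O(n\delta)$.
\end{lemma}

\begin{proof}
Almost surely, no sampled column has $r_\omega(\phi)=0$. Substitute \eqref{rhs} into $M$,
and use \eqref{hinge} and $|y_i-p_i|=2(p_i-y_i)_++y_i-p_i$. Up to additive constants, as
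functions of $y$,
\begin{equation}\label{model}
\begin{aligned}
M(y)&=\beta\nabla F(\phi)^Ty+\beta\Lambda\|y-p\|_1+\tD(y,\phi)+z^Ty\\
&=\beta\Phi(y)-\beta D(y,\phi)+\tD(y,\phi)+z^Ty .
\end{aligned}
\end{equation}

Suppose first that $\A$ is a $(1,\alpha)$-approximation algorithm and that it is called.
An exact solver is the case $\alpha=1$. In its primal solution, variables with negative
reduced value are $0$ and variables with positive reduced value are at least $1/\alpha$.
Raise the latter to $1$. Let $b'_i$ be the larger of $\tb_i/\alpha$ and the resulting load
on row $i$. Then $\tb/\alpha\le b'\le\alpha\tb$, and exact complementary slackness holds
for the capacities $b'$. Thus $\phi^+$ minimizes
\[
M'(y)=M(y)+(b'-\tb)^Ty/\es
\]
over $y\ge0$.

By \eqref{hinge}, subtracting $\tD(\cdot,\phi^+)$ from $M'$ replaces some of the terms
$r_\omega(\cdot)_+$ by affine functions. The result is convex and agrees with $M'$ near
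$\phi^+$, so it is also minimized at $\phi^+$. Hence
$M'(\phi^+)+\tD(y,\phi^+)\le M'(y)$. Put $z'=z+(b'-\tb)/\es$. By \eqref{model}, this
inequality gives
\begin{equation}\label{threepoint}
\beta\bigl[\Phi(\phi^+)-\Phi(y)+D(y,\phi^+)\bigr]
\le\tD(y,\phi)-\beta D(y,\phi)+\Delta+\|z'\|_\infty\|\phi^+-y\|_1,
\end{equation}
where
\[
\Delta=\beta\bigl[D(\phi^+,\phi)+D(y,\phi^+)\bigr]
-\bigl[\tD(\phi^+,\phi)+\tD(y,\phi^+)\bigr].
\]

We will integrate \eqref{threepoint} over an event of probability $1-O(n\delta)$. Its
left side is always $O(n^3)$ in absolute value, so the complement of the event contributes
$O(n^4\delta)$. Since $\tD(y,\phi)\ge0$ has mean $D(y,\phi)$, the first two terms on the
right contribute at most $\theta D(y,\phi)+O(n^4\delta)$. It remains to bound the last two
terms.

\emph{Exact solvers.} Integrate over $\cE$, where
$\|z'\|_\infty=\|z\|_\infty\le\tau/4$. Lemma~\ref{l.exact}, applied to
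$g(\omega,y')=d_\omega(y',\phi)+d_\omega(y,y')$, gives
$\E[1_{\cE}\Delta]\le O(n^4\delta)$. This proves \eqref{progress}.

\emph{Case (b).} Integrate over the intersection of $\cT$ with the event of
Lemma~\ref{l.uniform}. There, Claim~\ref{c.typical} gives
$\|z'\|_\infty\le\tau/8+2(\alpha-1)\le\tau/2$. Lemma~\ref{l.uniform} gives
\[
\Delta\le\frac\tau4\bigl(\|\phi^+-\phi\|_1+\|\phi^+-y\|_1\bigr)
\le\frac\tau2\|\phi^+-y\|_1+\frac\tau4\|\phi-y\|_1 .
\]
This proves \eqref{progress}. On the same event,
$\sum_{\omega\in S}\chi_\omega(\phi^+)a_{i\omega}\le b'_i\le3\es$. Lemma~\ref{l.uniform}
then gives $(Ax(\phi^+))_i\le(3+\tau/4)/\beta\le4$, so $\phi^+$ is light.

\emph{Accurate solvers.} Let $\phi^\circ$ be the output of an exact solver on the same
$(S,z)$. We show that $\phi^+$ is close to it. The two agree if the solver is not called,
so fix $S$ with $|S|\le2\es n$. Whenever $\tb\ge\frac{\es}4\one$, let $\pi_i(z)$ be the
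$i$-th coordinate of an exact minimizer of $M$. By \eqref{M0}, $0\le\pi_i(z)\le U$.
Adding the optimality inequalities at two values of $z_i$ shows that $\pi_i$ is
nonincreasing in $z_i$.

Put $h=n^{-50}$. When the solver is called, \eqref{M0} shows that $\phi^+$ minimizes $M$
to within $h^2$. Adding this inequality to the optimality inequalities at $z\pm he_i$ gives
\[
\pi_i(z+he_i)-h\le\phi_i^+\le\pi_i(z-he_i)+h .
\]
The same bounds hold for $\phi^\circ_i$. By monotonicity, the integral of
$\pi_i(z-he_i)-\pi_i(z+he_i)$ over the values of $z_i$ for which the solver is called is
at most $2hU$. The density of $z_i$ is at most $1/\nu\le n$. Hence
\[
\E\|\phi^+-\phi^\circ\|_1\le m(2hUn+2h)=O(n^{-46}).
\]
By \eqref{smooth}, the functions of $\phi^+$ in \eqref{progress} are $O(n^5)$-Lipschitz on
$Y$ in the $\ell_1$ norm. So \eqref{progress} follows from the exact case.
\end{proof}

\subsection*{Step 3: The solution is close to optimal}

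Prices that nearly minimize $F$ can still give poor loads. We need them to be nearly
stationary, and the anchors serve this purpose.

\begin{lemma}\label{l.stages}
With probability at least $1-1/n$, the final prices $\phi$ satisfy
\begin{equation}\label{stationary}
F(\phi)\le F(y)+\frac{\eps}{16}\|y-\phi\|_1+n^{-20}\qquad\text{for all } y\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
In case (b), we analyze the process that keeps the old prices whenever the new ones are
not light. By Lemma~\ref{l.round}, it agrees with Algorithm~\ref{alg2} except with
probability $O(L^2n\delta)$. The modification changes \eqref{progress} by only
$O(n^4\delta)$. So in both cases \eqref{progress} holds in every round, conditionally on
the past, with additive error at most $\xi=n^{-40}$.

Let $p_k$ be the anchor of stage $k$, and let $p_{L+1}$ be the final prices. For
$0\le k\le L$ define
\[
\gamma_k=\sup_{y\ge0}\bigl[F(p_{k+1})-F(y)-k\lambda\|y-p_{k+1}\|_1\bigr]\ge0 .
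\]
Then $\gamma_0\le F(p_1)=O(n^2)$, and \eqref{stationary} says that $\gamma_L\le n^{-20}$.

Condition on the history before stage $k$. Throughout the stage,
$\Phi(y)=F(y)+k\lambda\|y-p_k\|_1$. Let $y^*$ minimize $\Phi$ over $y\ge0$. It lies in $Y$,
because $\|y^*\|_1\le\Phi(0)\le2n+U/16$. Put $G(y)=\Phi(y)-\Phi(y^*)$. By the definition
of $\gamma_{k-1}$, and since $F(p_k)=\Phi(p_k)\ge\Phi(y^*)$,
\[
\Phi(y)\ge\Phi(y^*)-\gamma_{k-1}+\lambda\|y-p_k\|_1 .
\]
Applying this to $y$ and to $y^*$ gives
\begin{equation}\label{sharp}
\lambda\|y-y^*\|_1\le G(y)+2\gamma_{k-1}\qquad\text{for all } y\ge0 .
\end{equation}

Let $V(\phi)=G(\phi)+D(y^*,\phi)$. Apply \eqref{progress} with $y=y^*$, and bound both
distances by \eqref{sharp}. Since $\tau=\theta\lambda$, each round of the stage satisfies
\[
\beta\,\E V(\phi^+)\le\theta V(\phi)+\theta\,\E V(\phi^+)+4\theta\gamma_{k-1}+\xi .
\]
With $\theta=1/16$, this reads $14\,\E V(\phi^+)\le V(\phi)+4\gamma_{k-1}+16\xi$. After
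$L$ rounds,
\[
\E V(p_{k+1})\le14^{-L}\,O(n^3)+\frac{4\gamma_{k-1}+16\xi}{13}
\le\frac{\gamma_{k-1}}2+2\xi .
\]

For every $y\ge0$ we have $\Phi(p_{k+1})\le\Phi(y)+G(p_{k+1})$. The triangle inequality
turns this into $\gamma_k\le G(p_{k+1})\le V(p_{k+1})$. Therefore
$\E\gamma_k\le\frac12\E\gamma_{k-1}+2\xi$, and
$\E\gamma_L\le2^{-L}O(n^2)+4\xi\le5n^{-40}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l.primal}
If the final prices satisfy \eqref{stationary}, then $c^T\hat x\ge(1-\eps)\OPT$.
\end{lemma}

\begin{proof}
Let $t=n^{-10}$, and let $v$ satisfy $\|v\|_1\le1$ and $\phi+tv\ge0$. By \eqref{smooth},
$F(\phi+tv)\le F(\phi)+t\,v^T\nabla F(\phi)+n^3t^2$. Combining this with
\eqref{stationary} gives
\[
-v^T\nabla F(\phi)\le\eps/16+n^{-7}+n^{-10}\le\eps/8 .
\]
Taking $v=e_i$ shows that $(Ax(\phi))_i\le1+\eps/8$ for every $i$. We may also take
$v=-\phi/F(\phi)$, since $F(\phi)\ge\max\{1,\|\phi\|_1\}$. This gives
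$\phi^T\nabla F(\phi)\le\frac\eps8F(\phi)$. Hence
\[
c^Tx(\phi)+\eta n\ge\int c_\omega\chi_\omega(\phi)\,d\mu
=F(\phi)-\phi^T\nabla F(\phi)\ge(1-\eps/8)\OPT .
\]
Since $\eta n=\eps/2$ and $\OPT\ge1$, we conclude that
\[
c^T\hat x\ge\frac{1-5\eps/8}{1+\eps/8}\,\OPT\ge(1-\eps)\OPT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.main}]
For part 1, each of the at most $L^2$ calls has at most $\es n/L^2$ variables, and
$L^2f(\es n/L^2,m)\le f(\es n,m)$. For part 3, the work outside the solver consists of
independent draws, coordinatewise operations and sparse matrix--vector products.

For part 2 we use the following theorem of Alweiss, Liu and Sawhney~\cite{ALS}. Given at
most $n$ vectors in $\mathbb R^m$ of Euclidean norm at most $1$, a randomized algorithm
finds signs whose signed sum has $\ell_\infty$ norm $O(\log(mn/\delta))$, with probability
at least $1-\delta$. Its running time is linear in the input size. We combine it with the
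bit-by-bit rounding of~\cite{LSV}.

Round $(1-\eps)\hat x$ down to multiples of $2^{-d}$, where $d=\lceil2\log_2n\rceil$. This
loses value at most $1/n\le\eps\OPT$. For $l=d,\dots,1$, let $J$ be the set of coordinates
that are odd multiples of $2^{-l}$. Find signs $s_j$ with
$\|\sum_{j\in J}s_ja_j\|_\infty=O(RL/B)$. Negate all of them if necessary, so that
$\sum_{j\in J}s_jc_j\ge0$. Then add $s_j2^{-l}$ to each coordinate $j\in J$. The result
lies in $\{0,1\}^n$, and these steps never decrease the value. They increase each load by
$O(RL/B)\le\eps$ in total, so the result is feasible. Its value is at least
$((1-\eps)^2-\eps)\OPT\ge(1-3\eps)\OPT$, and the rounding fails with probability at most
$d\delta\le1/n$.
\end{proof}

\end{document}
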